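# Substitutable Choice as a Limit of Discrete Concavity: The Scope of the Matroid Approach to Matching under Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of matching theory is reached by the approach of Kojima, Tamura, and Yokoo (2018), in which the hospitals maximize an M$^\natural$-concave payoff function. We show three results.

(i) A choice function on a finite set of contracts satisfies substitutability and the law of aggregate demand if and only if, after each contract is divided into sufficiently many shares, an M$^\natural$-concave function reproduces it up to an arbitrarily small fraction of the shares.

(ii) Every rule with these two properties for rationing doctors among hospitals is implemented, up to a fraction $\varepsilon$ of the market, by deferred acceptance for a weighted matroid. Doctors are not divided, but placeholder doctors are added, and the number of doctors must exceed a polynomial in $1/\varepsilon$ and the number of hospitals.

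(iii) The error cannot be removed from either result. A choice function on five contracts has both properties but no exact M$^\natural$-concave simulation, whatever the number of shares and placeholders.

*JEL Classification:* C78, D47, D61.
*Keywords:* matching with contracts, matching with constraints, M$^\natural$-concavity, matroids, substitutability, deferred acceptance.

## 1 Introduction

Two sets of conditions are commonly used to make the Deferred Acceptance (DA) mechanism stable and strategyproof. Hatfield and Milgrom (2005) impose substitutability and the law of aggregate demand on the hospitals' choices. We call a choice function with both properties *regular*. Kojima, Tamura, and Yokoo (2018), henceforth KTY, ask that the hospitals' preferences and constraints be aggregated into an M$^\natural$-concave payoff function. The simplest instance is a sum of contract values on a matroid.

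KTY show that their condition implies regularity and that it covers many constraints found in practice. They leave the reach of their method open. There is reason to expect it to be much narrower. Regularity is ordinal, whereas M$^\natural$-concavity is the cardinal gross substitutes condition for a firm with quasilinear profit (Fujishige and Yang, 2003). Moreover, the feasible sets of an M$^\natural$-concave payoff must form a matroid, while regular choice functions can enforce budgets and some overlapping regional quotas.

This paper shows that the two approaches have the same reach in the limit.

Our first result is a converse to the implication of KTY. Divide each contract into $k$ shares. For every regular choice function and every $\varepsilon>0$, there are $k$ and an M$^\natural$-concave function that takes every share of each chosen contract and at most $\varepsilon k$ other shares (Theorem 1). This characterizes regularity. It follows that the DA outcome of any regular market can be recovered exactly from an M$^\natural$-concave market.

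Our second result concerns distributional policies in large markets, where doctors need not be divided. Take any regular rule that sets the hospitals' quotas as a function of the numbers of applicants. After adding placeholder doctors, a weighted matroid implements the rule up to a small fraction of the market and never exceeds its quotas (Theorem 2). The constraint that the rule enforces need not be a matroid.

Our third result shows that approximation is unavoidable. A regular choice function on five contracts has no exact M$^\natural$-concave simulation, even if shares, extra contract terms and placeholders are all allowed (Theorem 3).

Section 2 gives the model, and Sections 3 and 4 present the two positive results. Section 5 applies them, Section 6 presents the impossibility and the limits of the analysis, and Section 7 concludes. Longer proofs are in the appendix.

### Related literature

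Regularity of matroid greedy choice goes back to Fleiner (2001, 2003). Its extension to M$^\natural$-concave functions is due to Fujishige and Tamura (2006) and Murota and Yokoi (2015). Yokoi (2019) studies substitutable choice under a given matroid.

The closest converse that we know is due to Yokote, Hafalir, Kojima, and Yenmez (2023). They rationalize every regular choice function exactly, using ordinal weakenings of M$^\natural$-concavity. We keep the cardinal condition, and in Theorem 2 its most elementary instance.

Echenique (2012) embeds substitutable contracts in a market with salaries, without requiring quasilinear profit. Jagadeesan (2019) finds a Kelso–Crawford economy behind cadet-branch matching. Whether weighted matroids generate all gross substitutes valuations (Ostrovsky and Paes Leme, 2015) was settled negatively by Husić, Loho, Smith, and Végh (2022). That question concerns values, and ours concerns choices.

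Several ingredients have precedents. Spreading scales to obtain gross substitutes in the aggregate is in the spirit of Grandmont (1992). The process in Lemma 1 is a discrete-event system of the kind studied by Glasserman and Yao (1994). The placeholders in Theorem 2 reduce quotas during the algorithm, as the mechanism of Fragiadakis and Troyan (2017) does. The path in Theorem 3 is one of Seymour's (1976) excluded minors for matroid ports.

## 2 Model

There are finite sets $D$ of doctors, $H$ of hospitals and $X$ of contracts. Each contract names one doctor and one hospital. Each doctor has a strict preference list over her acceptable contracts. Following KTY, we treat the hospitals as one agent with a choice function $C$, where $C(S)\subseteq S\subseteq X$. Let $R(S)=S\setminus C(S)$.

We write $[k]=\{1,\dots,k\}$, $\chi_S$ for the indicator vector of $S$, and $\chi_i$ for a unit vector. For vectors, $|x|$ is the sum of the coordinates, and $\wedge,\vee$ are the coordinatewise minimum and maximum.

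**Definition 1 (regularity).** $C$ is **regular** if $S\subseteq S'$ implies $R(S)\subseteq R(S')$ (substitutability) and $|C(S)|\le|C(S')|$ (law of aggregate demand).

Two consequences are immediate; for the second, compare $S$ with $S\cap S'$:
$$C(S')\subseteq S\subseteq S'\ \Rightarrow\ C(S)=C(S'),\qquad |R(S)\setminus R(S')|\le|S\setminus S'|.\tag{1}$$

A **payoff function** is a map $f:2^X\to\mathbb R\cup\{-\infty\}$ with $f(\emptyset)=0$ that has a unique maximizer $Ch_f(S)$ among the subsets of each $S$. Let $R_f(S)=S\setminus Ch_f(S)$.

**Definition 2 (M$^\natural$-concavity).** $f$ is **M$^\natural$-concave** if, for all $Y,Y'$ and $i\in Y\setminus Y'$, some $j\in(Y'\setminus Y)\cup\{\emptyset\}$ satisfies
$$f(Y)+f(Y')\le f(Y-i+j)+f(Y'+i-j).$$
For a function on $\mathbb Z^X$ the definition is the same, with $y_i>y'_i$, and with either $y_j<y'_j$ or $j=\emptyset$.

If $f$ is M$^\natural$-concave, then $Ch_f$ is regular (KTY, Corollary 1). A **weighted matroid** is a payoff equal to a sum of distinct positive contract values on the independent sets of a matroid, and to $-\infty$ elsewhere. It is M$^\natural$-concave (KTY, Condition 1), and its choice is given by the greedy algorithm.

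We use the generalized DA mechanism in cumulative form. Let $O$ be the set of the doctors' first choices. Let $\mathrm{next}(Y)$ be the set of contracts that immediately follow a member of $Y$ on some doctor's list. For regular $C$, the sets $O_1=O$ and $O_{t+1}=O\cup\mathrm{next}(R(O_t))$ increase to the least solution of
$$Y=O\cup\mathrm{next}(R(Y)).\tag{2}$$
The outcome is $C(Y)$ for this least solution. The mechanism is strategyproof for doctors (Hatfield and Milgrom, 2005).

## 3 Regular choice and M$^\natural$-concavity

We call $(i,s)\in X\times[k]$ a **share** of contract $i$.

**Theorem 1.** *For a choice function $C$ on a finite set $X$, the following are equivalent.*

*(a) $C$ is regular.*

*(b) For every $\varepsilon>0$, there are $k$ and a finite-valued M$^\natural$-concave payoff function $f$ on the subsets of $X\times[k]$ such that, for all $S\subseteq X$,*
$$C(S)\times[k]\subseteq Ch_f(S\times[k]),\qquad |Ch_f(S\times[k])|\le(|C(S)|+\varepsilon)k.\tag{3}$$

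*(c) Such $k$ and $f$ exist for some $\varepsilon<1$.*

When $\varepsilon<1$, (3) says in particular that a contract is chosen exactly when all of its shares are chosen.

*Proof that (c) implies (a).* Let $S\subseteq S'$. Since $Ch_f$ is substitutable, all shares of each $i\in C(S')\cap S$ are chosen from $S\times[k]$. Hence $i\in C(S)$. The law of aggregate demand for $Ch_f$ gives $|C(S)|\le|C(S')|+\varepsilon$, so $|C(S)|\le|C(S')|$. □

Clearly (b) implies (c). The substance is that (a) implies (b), which we prove in Appendix B.3 from two lemmas. Let $n=|X|$. The first lemma turns $C$ into a system of quantities in which each contract affects only contracts with distinctly larger parameters.

**Lemma 1.** *Let $C$ be regular and $0<\delta<1/n$. There is a piecewise linear map $\xi:\mathbb R^X\to\mathbb R^X$ with $\|\xi(t)-\xi(t')\|_\infty\le2\|t-t'\|_\infty$ such that:*

*(i) outside finitely many hyperplanes, each $\partial\xi/\partial t_j$ equals $0$, or $\chi_j$, or $\chi_j-\chi_l$ for some $l$ with $t_l>t_j+\delta$;*

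*(ii) $\|\xi(\chi_S)-\chi_{C(S)}\|_\infty\le n\delta$ for all $S$.*

The demand of a quasilinear firm must be a gradient, and $\xi$ usually is not. We therefore read $e^{-Kt_i}$ as the price of contract $i$, with $K$ large. Demand for a contract then responds only to its own price and to far higher prices. The second lemma shows that such a system is close to a gradient of the required kind.

**Lemma 2.** *Let $C$ be regular and $\beta>0$. There are an integer $J\ge2$ and a $C^2$ function $V$ on $(0,\infty)^X$ such that:*

*(i) the Hessian of $V$ has nonpositive off-diagonal entries and nonnegative row sums;*

*(ii) $0<-\partial_iV(p^S)-\chi_{C(S)}(i)<2\beta$ for all $S$ and $i$, where $p^S$ equals $1/J$ on $S$ and $1$ elsewhere.*

The payoff in Theorem 1 is obtained from a discrete conjugate of $V$.

The approximation carries over to mechanisms. Replace each doctor $d$ by copies $(d,s)$, $s\in[k]$, where $(d,s)$ ranks the shares $(i,s)$ as $d$ ranks the contracts $i$.

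**Corollary 1.** *Let $C$ be regular and let $f$ satisfy (3). At any preference profile, let $\mu$ be the DA outcome under $C$. Under $f$, DA gives every copy of every doctor $d$ an assignment at least as good as $\mu_d$. All but at most $\varepsilon|X|k$ copies receive exactly $\mu_d$.*

*Proof.* Let $Y$ and $\tilde Y$ be the least solutions of (2) in the two markets. By (3), $R_f(Y\times[k])\subseteq R(Y)\times[k]$. By induction, $\tilde Y\subseteq Y\times[k]$, and so no share of a contract in $\mu$ is rejected. This proves the first claim.

Let $m_t=|(O_t\times[k])\setminus\tilde Y|$, so that $m_1=0$. By (1) and (3),
$$m_{t+1}\le\bigl|(R(O_t)\times[k])\setminus R_f(\tilde Y)\bigr|\le m_t+\varepsilon k.$$
Since $Y=O_t$ for some $t\le|X|$, at most $\varepsilon|X|k$ members of $R(Y)\times[k]$ are missing from $R_f(\tilde Y)$. A copy of $d$ who owns none of them receives $\mu_d$. □

For $\varepsilon<1/(2|X|)$, therefore, $\mu_d$ is the assignment of a majority of $d$'s copies. The same $f$ works at every profile.

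## 4 Matroids in large markets

Now let a contract be a doctor–hospital pair. There are $N$ doctors and $n$ hospitals, and each hospital has a strict priority order. A policy specifies how many applicants each hospital admits.

**Definition 3 (quota rule).** A **quota rule** is a map $c:\mathbb Z_+^H\to\mathbb Z_+^H$ with $c(x)\le x$. It is **regular** if $x\le x'$ implies $c(x')\wedge x\le c(x)$ and $|c(x)|\le|c(x')|$.

For a region with a fixed cap, the substitutable and acceptant regional choice rules of Kamada and Kojima (2018) are examples. For a regular rule, $R(x)=x-c(x)$ is nondecreasing.

**Definition 4 (matroid extension).** A **matroid extension** adds finitely many **placeholder** doctors, each with a fixed list of at most two new contracts, and specifies a weighted matroid on all contracts. The real doctors keep their contracts and report as usual. Placeholders are discarded from the outcome.

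**Theorem 2.** *There is a polynomial $\pi$ with the following property. Let $0<\varepsilon<1$ and $N\ge\pi(n/\varepsilon)$. For every regular quota rule $c$ and all priorities, there is a matroid extension whose DA outcome satisfies the following at every preference profile.*

*Let $x_h$ be the number of real doctors who weakly prefer $h$ to their assignments. Hospital $h$ receives the $z_h$ highest-priority doctors among them, where*
$$z\le c(x),\qquad |z|\ge|c(x)|-\varepsilon N.$$

Exact stability under the policy would require $z=c(x)$. The mechanism in the theorem is exactly strategyproof and leaves no justified envy. It also satisfies every downward-closed constraint that $c$ satisfies. Its only departure from stability is that at most $\varepsilon N$ seats are withheld.

The key step is that a matroid can compute the rejections of any regular rule.

**Lemma 3.** *Let $c$ be regular, let $0<\eta<1$, and let $N$ exceed a fixed polynomial in $n/\eta$. There is a weighted matroid whose elements are **inputs** $(h,s)\in H\times[N]$ and **outputs**, the latter partitioned into sets $B_0$ and $B_h$ $(h\in H)$, with the following property.*

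*Let $y\in\{0,\dots,N\}^H$. Offer all outputs and the inputs $(h,s)$ with $s\le y_h$. Then the number $G_h(y)$ of rejected members of $B_h$ satisfies $|G_h(y)-R_h(y)|\le5\eta N$ for every $h\in H$.*

*Proof of Theorem 2.* Apply Lemma 3 with $\eta=\varepsilon/(11n)$, and let $\gamma=\lceil5\eta N\rceil$. Take $N\ge2/\eta$, so that $2n\gamma\le\varepsilon N$. We add three kinds of placeholders.

- Each input $(h,s)$ has a *messenger*. She lists a contract with $h$, and then that input.
- Each output has a *blocker*. She lists that output and then, if it lies in $B_h$ with $h\in H$, a contract with $h$.
- Each hospital has $\gamma$ further blockers, who list only that hospital.

Take the direct sum of the matroid in Lemma 3 and, for each $h$, the uniform matroid of rank $N$ on the contracts with $h$. At $h$, blockers have the highest values. Real doctors follow in priority order. Messengers come last, with values increasing in $s$.

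Consider the least solution of (2). Hospital $h$ has offers from $N$ messengers, $x_h$ real doctors and some number $r_h$ of blockers. It rejects the messengers with $s\le y_h:=\min(N,x_h+r_h)$, who then offer their inputs. Hence $r_h=G_h(y)+\gamma$, and
$$R_h(y)\le\min(r_h,N)\le R_h(y)+2\gamma.$$
The hospital keeps its best $z_h=y_h-\min(r_h,N)$ real applicants. Thus $c(y)-2\gamma\mathbf 1\le z\le c(y)$. Since $z\le x\le y$, regularity gives
$$z\le c(y)\wedge x\le c(x),\qquad |c(x)|\le|c(y)|\le|z|+\varepsilon N.\qquad\square$$

## 5 Applications

KTY show that the effective domain of an M$^\natural$-concave payoff must be a matroid. In a matroid extension, that requirement applies to real doctors and placeholders together. The constraint on the real doctors can be quite different.

### 5.1 A common budget

Each doctor at $h$ costs $a_h>0$, and total cost is capped. Order the hospitals by cost, and admit applicants in this order while the budget lasts.

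An additional applicant never helps another, and the rule admits as many applicants as the budget allows. The rule is therefore regular. The constraint is generally not a matroid, but Theorem 2 applies.

### 5.2 Overlapping regional quotas

Hospitals $1,2,3,4,b$ each have capacity $k$. The regions $\{b,1,2\}$, $\{b,2,3\}$ and $\{b,3,4\}$ each have cap $2k$. Serve $b$ last:
$$c_i=\min(x_i,k)\quad(i\le4),\qquad c_b=\min\{x_b,\ k,\ 2k-\max(c_1+c_2,\ c_2+c_3,\ c_3+c_4)\}.\tag{4}$$
One more admission at $i\le4$ lowers $c_b$ by at most one, and the rule is regular. Filling hospitals $2,4,b$ and filling hospitals $1,2,3,4$ give maximal feasible distributions of different sizes, so the constraint is not a matroid. Again Theorem 2 applies.

## 6 Discussion

### 6.1 The error cannot be removed

The case $k=1$ of (4) is the **path rule** on $X=\{1,2,3,4,b\}$. It rejects $b$ when the offer contains $\{1,2\}$, $\{2,3\}$ or $\{3,4\}$, and it rejects nothing else.

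**Definition 5 (exact simulation).** An **exact simulation** of $C$ consists of:

- $k\ge1$ agents for each $i\in X$, and finitely many placeholders;
- for each of them, a fixed finite list of her own contracts, of any length;
- an M$^\natural$-concave payoff function on all these contracts.

For every $S\subseteq X$, run DA with the placeholders and the agents of $S$. We require that the agents of $C(S)$ are all matched and those of $R(S)$ are all unmatched.

**Theorem 3.** *The path rule is regular and has no exact simulation.*

This rules out $\varepsilon=0$ in Theorem 1, for every $k$. It also rules out $\varepsilon=0$ in Theorem 2, for every $N\ge5$. To see this, apply (4) with $k=\lfloor N/5\rfloor$, and let $k$ doctors be interested in each hospital alone.

The simplest case of Theorem 3 says that some regular choice function is not of the form $Ch_f$ with $f$ M$^\natural$-concave. KTY assert this after their Corollary 1. Their example, however, shows only that a particular ranking of sets has no M$^\natural$-concave representation. The choice function in that example is induced by a weighted uniform matroid of rank two.

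### 6.2 Limits of the results

The positive results are existence theorems. We give no bound on $k$ in Theorem 1, and we do not claim that the matroid in Theorem 2 has a simple description. Theorem 2 gives approximate stability under $c$. Unlike Corollary 1, it does not assert that the outcome is close to the DA outcome under $c$. We also leave open whether its placeholders can be dispensed with when general M$^\natural$-concave payoffs are allowed.

## 7 Conclusion

For indivisible contracts, M$^\natural$-concavity is strictly stronger than substitutability and the law of aggregate demand, and no extension of the market closes the gap exactly. The gap vanishes in the limit when contracts are finely divided, and it vanishes for quota rules as the market grows. In the latter setting, a matroid with contract values and placeholders approximately implements every regular policy. How simple that matroid can be made for the policies used in practice remains open.

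# Appendix

## A Known properties

**Property 1 (discrete conjugacy; Murota, 2003, Theorem 8.12).** Let $Z$ be a finite box in $\mathbb Z^X$. Let $G:Z\to\mathbb Z$ be L$^\natural$-convex, that is,
$$G(z)+G(z')\ge G((z-\alpha\mathbf 1)\vee z')+G(z\wedge(z'+\alpha\mathbf 1))\qquad(z,z'\in Z,\ \alpha\in\mathbb Z_+).\tag{5}$$
Then $F(y)=\min_{z\in Z}(G(z)+\langle z,y\rangle)$ is M$^\natural$-concave on $\mathbb Z^X$, and $G(z)=\max_y(F(y)-\langle z,y\rangle)$ for $z\in Z$.

**Property 2 (multiple exchange; Murota, 2018).** If $f$ is M$^\natural$-concave and $I\subseteq P\setminus Q$, then some $I'\subseteq Q\setminus P$ satisfies
$$f(P)+f(Q)\le f((P\setminus I)\cup I')+f((Q\setminus I')\cup I).$$

**Property 3 (Edmonds, 1970).** Let $\mathcal L$ be a family of subsets of a finite set $E$ that contains $\emptyset$ and $E$ and is closed under union and intersection. Let $\rho:\mathcal L\to\mathbb Z$ be submodular, with $\rho(\emptyset)=0$ and $0\le\rho(A')-\rho(A)\le|A'\setminus A|$ for $A\subseteq A'$. Then $Y\mapsto\min_{A\in\mathcal L}(\rho(A)+|Y\setminus A|)$ is a matroid rank function that agrees with $\rho$ on $\mathcal L$.

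## B Proofs

### B.1 Proof of Lemma 1

Regard $t_i$ as a deadline. At time $0$ a pool contains all of $X$. At any time, the contracts that $C$ chooses from the pool are *in service*. A contract that enters service at time $a_i$ leaves the pool at time
$$e_i=\max(t_i,\ a_i+\delta).$$
Simultaneous departures are processed in a fixed order. By regularity, a contract stays in service until it leaves, and each departure brings at most one contract into service. We call that contract the *successor* of the departing one.

Define $\xi_i(t)=\max(0,\ t_i-a_i-\delta)$, with $\xi_i=0$ if $i$ never enters service.

*Continuity.* Let $\|t-t'\|_\infty\le\zeta$, and use primes for the run at $t'$. We show $a'_i\le a_i+\zeta$ by induction on $a_i$.

Any $j$ with $e_j\le a_i$ has $a_j<a_i$, and hence $e'_j\le e_j+\zeta$. So the pool of the second run at time $a_i+\zeta$ is contained in the pool of the first run at time $a_i$. By substitutability, $i$ has entered service by then. Symmetry gives $|a_i-a'_i|\le\zeta$, and the Lipschitz bound follows.

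*Part (i).* Every time in the process has the form $r\delta$ or $t_j+r\delta$ with $r\in\{0,\dots,n\}$. Away from the hyperplanes on which two distinct such expressions agree, the sequence of events is locally constant and $\xi$ is affine.

Raise $t_j$ slightly. If $\xi_j=0$, nothing changes. Otherwise $e_j=t_j$ is delayed, and $\xi_j$ rises at rate one. The delay passes along the chain of successors for as long as they have $\xi=0$, and their quantities remain zero.

If the chain reaches some $l$ with $\xi_l>0$, then $a_l$ is delayed but $e_l=t_l$ is not. Thus $\xi_l$ falls at rate one and the effect ends. For this contract, $t_l>a_l+\delta\ge t_j+\delta$.

*Part (ii).* Let $t=\chi_S$. Contracts outside $S$ have $\xi_i=0$ and stay in service for exactly $\delta$. The pool contains $S$ before time $1$. Hence each $i\in R(S)$ has $a_i\ge1$ and $\xi_i=0$.

Let $i\in C(S)$. At most $n-1$ contracts lie outside $S$, so at some time up to $(n-1)\delta$ none of them is in service. By (1), the set in service at that time is $C(S)$. Therefore $1-n\delta\le\xi_i\le1$. □

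### B.2 Proof of Lemma 2

Choose $\delta<1/n$ with $(n+1)\delta<\beta/2$. Let $u$ be the convolution of $\xi$ with a smooth probability density supported in $[-\delta/4,\delta/4]^X$. Lemma 1 gives the following.

- $\|u(\chi_S)-\chi_{C(S)}\|_\infty\le(n+1)\delta$.
- $|\partial_ju_l|\le1$ and $\sum_l\partial_ju_l\ge0$.
- For $l\ne j$, $\partial_ju_l\le0$, and this derivative vanishes unless $t_l\ge t_j+\delta/2$.
- The second derivatives of $u$ are bounded by some $M\ge1$.

Choose $J$ so large that $K=\log J\ge M$ and that $\theta=e^{-K\delta/2}$ satisfies $33n^2\theta<\beta/2$. Put
$$D_l(p)=u_l(-K^{-1}\log p),$$
with the logarithm taken coordinatewise. Then $D(p^S)=u(\chi_S)$ and $\sum_l\partial_jD_l\le0$. For $i,j\ne l$,
$$0\le\partial_jD_l\le\frac1{Kp_j},\qquad|\partial_i\partial_jD_l|\le\frac2{Kp_ip_j}.$$
The first derivative here vanishes unless $p_l\le\theta p_j$. The second vanishes unless $p_l\le\theta\min(p_i,p_j)$.

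Define
$$I_l(p)=\int_0^{p_l}D_l(q,p_{-l})\,dq,\qquad I=\sum_lI_l.$$
The integrand grows at most logarithmically as $q\to0$. The bounds above justify differentiation under the integral sign. We have $\partial_lI_l=D_l$ and, for $i,j\ne l$,
$$0\le\partial_jI_l\le\frac\theta K,\qquad|\partial_i\partial_jI_l|\le\frac{2\theta}{K\max(p_i,p_j)}.$$
For $i\ne j$ it follows that
$$\partial_i\partial_jI=\partial_jD_i+\partial_iD_j+\sum_{l\ne i,j}\partial_i\partial_jI_l\ \ge\ -\frac{4n\theta}{K(p_i+p_j)}.\tag{6}$$
For $j\ne i$, the term $\partial_jD_i$ is nonzero only if $1/p_j\le\theta/p_i$. Therefore
$$\sum_j\partial_i\partial_jI=\sum_j\partial_iD_j+\sum_{j\ne i}\partial_jD_i+\sum_j\sum_{l\ne i,j}\partial_i\partial_jI_l\ \le\ \frac{3n^2\theta}{Kp_i}.\tag{7}$$

We absorb these two errors with the function
$$W(p)=3n\sum_ip_i\log p_i-\sum_{i<j}(p_i+p_j)\log(p_i+p_j).$$
Its Hessian has off-diagonal entries $-1/(p_i+p_j)$, and its $i$-th row sum is at least $n/p_i$. Also, $|\partial_iW(p^S)|\le8nK$. Set
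$$V=-I+\frac{4n\theta}KW-\beta\sum_ip_i.$$
Inequalities (6) and (7) give (i). For (ii),
$$|-\partial_iV(p^S)-\chi_{C(S)}(i)-\beta|\le(n+1)\delta+n\theta+32n^2\theta<\beta.\qquad\square$$

### B.3 Proof of Theorem 1

It remains to show that (a) implies (b). Take $V$ and $J$ from Lemma 2 with $\beta=\min\{\varepsilon/(2n),\,1/2\}$.

*Step 1: discretizing prices.* Let $m\ge2J$ be a multiple of $J$. Put $Z=\{1,\dots,m+1\}^X$, $z^S=mp^S$, and $G_0(z)=mV(z/m)$.

The function $G_0$ satisfies (5), by the usual Hessian criterion, which we verify. Given $z,z',\alpha$, let $a=(z-z'-\alpha\mathbf 1)\vee0$ and $b=(z-z')\wedge\alpha\mathbf 1$. The difference between the two sides of (5) is
$$\int_0^1\!\!\int_0^1a^\top\,\nabla^2G_0(z'+sa+s'b)\,b\ ds\,ds'.$$
If $a_i>0$, then $b_i=\alpha\ge b_j$ for all $j$. By Lemma 2(i), the $i$-th coordinate of $\nabla^2G_0\,b$ is then at least $\alpha$ times the $i$-th row sum. So the integral is nonnegative.

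For large $m$, the one-sided differences of $G_0$ at each $z^S$ satisfy the strict inequalities of Lemma 2(ii). The functions satisfying (5) form a rational polyhedral cone. Hence $G_0$ can be replaced by a rational member of this cone that satisfies the same strict inequalities. Multiplying by a common denominator $k$ gives an integer-valued L$^\natural$-convex $G$ with
$$G(z^S)-G(z^S+\chi_i)>k\chi_{C(S)}(i),\qquad G(z^S-\chi_i)-G(z^S)<k(\chi_{C(S)}(i)+2\beta).$$

Let $F$ be given by Property 1. If $y$ maximizes $F(y)-\langle z^S,y\rangle$, then $z^S$ minimizes $G(z)+\langle z,y\rangle$. Comparing $z^S$ with $z^S\pm\chi_i$ gives
$$k\chi_{C(S)}(i)\le y_i\le k(\chi_{C(S)}(i)+2\beta)\le2k.\tag{8}$$

*Step 2: the payoff.* For $Y\subseteq X\times[2k]$, let $y(Y)$ count the shares of each contract in $Y$. Choose positive weights $w(i,s)$ that decrease in $s$, have distinct subset sums, and total less than one. Define
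$$f(Y)=F(y(Y))-F(0)-\frac mJ|Y|+w(Y).$$
This function is injective, so it is a payoff function.

It is also M$^\natural$-concave. Let $(i,s)\in Y\setminus Y'$. If $y_i(Y)\le y_i(Y')$, exchange $(i,s)$ for a share of $i$ in $Y'\setminus Y$, which leaves both count vectors unchanged. Otherwise use the exchange property of $F$. The additive terms are unaffected in both cases.

*Step 3: the choice.* Fix $S$, and let $y^*$ maximize $F(y)-\langle z^S,y\rangle$. Put
$$A=(S\times[2k])\cup\{(i,s):s\le y_i^*\},\qquad y=y(Ch_f(A)).$$
Since $F$ is integer-valued and the weights total less than one,
$$F(y)-\frac mJ|y|\ge F(y^*)-\frac mJ|y^*|.$$
On $S$ we have $z^S_i=m/J$. Outside $S$ we have $y_i\le y_i^*$ and $z^S_i>m/J$. Hence $y$ also maximizes $F(y)-\langle z^S,y\rangle$, and so it satisfies (8).

The weights make $Ch_f(A)$ consist of the first $y_i$ shares of each $i$. Thus it contains $C(S)\times[k]$ and has at most $(|C(S)|+\varepsilon)k$ elements. Since $S\times[k]\subseteq A$, regularity of $Ch_f$ gives (3). Finally, restrict $f$ to $X\times[k]$. □

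### B.4 Proof of Lemma 3

Set
$$m=\lceil n/\eta\rceil,\quad w=\lceil N/m\rceil,\quad A=H\times[m],\quad\kappa=|A|,\quad L=\lceil\kappa/\eta\rceil,\quad T=L^2.$$
We create $mw\ge N$ inputs for each hospital and delete the surplus at the end. They form $m$ consecutive *batches* of size $w$, so the batches are indexed by $A$. For $S\subseteq A$, let $y(S)$ count the inputs of each hospital in the batches of $S$.

Put $R_0(y)=|c(y)|$. The functions $R_b$, for $b\in H\cup\{0\}$, are nondecreasing and sum to $|y|$. Let $g_b:[0,1]^A\to\mathbb R$ be the multilinear extension of $S\mapsto R_b(y(S))/w$. Then each $g_b$ is nonnegative and nondecreasing, and
$$\sum_bg_b(s)=\sum_as_a.\tag{9}$$
In particular, $g_b\le\kappa$. A sum of any of the $g_b$ has first partial derivatives in $[0,1]$ and, by multilinearity, mixed second partial derivatives in $[-1,1]$.

*Step 1: a submodular function.* List the pairs $(\tau,b)$, with $0\le\tau<T$ and $b\in H\cup\{0\}$, lexicographically as $(\tau_1,b_1),\dots,(\tau_Q,b_Q)$. The pairs with a common $\tau$ form a *round*. For $t\in\{0,\dots,T+L\}^A$, let
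$$\sigma_\tau(t)_a=\min\{1,\max\{0,(t_a-\tau)/L\}\}.$$
Let $\psi:\mathbb Z\to\mathbb R$ be the even function with $\psi(0)=0$ whose second difference is $L^{-2}$ at $|s|<L$ and zero elsewhere. Its first differences are at most $1/L$ in absolute value. For $0\le j\le Q$, define
$$\rho(t,j)=\Bigl(1+\frac\kappa L\Bigr)|t|+\sum_{a<a'}\psi(t_a-t_{a'})+\sum_{i\le j}\bigl(\kappa-g_{b_i}(\sigma_{\tau_i}(t))\bigr).$$

The increment of $\rho$ in $j$ lies in $[0,\kappa]$ and is nonincreasing in $t$.

Consider a unit increase in $t_a$. It affects at most $L$ rounds, and lowers the contribution of each by at most $1/L$. The $\psi$ terms change by at most $\kappa/L$ in total. So the increment in $t_a$ lies in $[0,1+2\eta]$.

Now consider the mixed difference in $t_a$ and $t_{a'}$. Completed rounds contribute nothing, because (9) is separable. The one unfinished round contributes at most $L^{-2}$, and it contributes only if $|t_a-t_{a'}|<L$. In that case $\psi$ contributes $-L^{-2}$. Thus $\rho$ is submodular, with $\rho(0,0)=0$.

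*Step 2: rounding.* Let
$$\Lambda=\kappa(T+L)+Q,\qquad v=\lfloor w/(T+L)\rfloor,\qquad\lambda=\frac{v-2\Lambda}{1+2\eta}.$$
Take $N$ large enough that $\lambda>0$. Define
$$\hat\rho(t,j)=\lfloor\lambda\rho(t,j)\rfloor+(|t|+j)(2\Lambda-|t|-j).$$
The last term has mixed differences $-2$, which compensate for rounding, so $\hat\rho$ is submodular. Each increment of $\hat\rho$ exceeds the corresponding increment of $\lambda\rho$ by an amount in $(0,2\Lambda)$.

*Step 3: the matroid.* In each batch, form $T+L$ ordered blocks of $v$ inputs, and make the leftover inputs loops. For each $i\le Q$, create a block of $\lceil\lambda\kappa\rceil+2\Lambda$ outputs and place it in $B_{b_i}$.

Identify $(t,j)$ with the union of the first $t_a$ blocks of each batch $a$ and the first $j$ output blocks. The increments of $\hat\rho$ are nonnegative and at most the block sizes. By Property 3, there is a matroid with rank $\hat\rho$ on these sets. Give the inputs the highest values, followed by the output blocks in order.

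Offer all outputs and the batches in $S$. Then $t=(T+L)\chi_S$, and $\sigma_\tau(t)=\chi_S$ in every round. The greedy algorithm accepts $\hat\rho(t,i)-\hat\rho(t,i-1)$ elements of output block $i$. The number it rejects from this block exceeds $\lambda g_{b_i}(\chi_S)$ by an amount between $0$ and $2\Lambda+1$. Summing over the $T$ blocks of $B_h$, the number of rejected members of $B_h$ is
$$\frac{\lambda T}wR_h(y(S))+\text{an amount in }[0,(2\Lambda+1)T].$$
Moreover,
$$1-3\eta-\frac{(2\Lambda+1)T}w\le\frac{\lambda T}w\le1,\qquad R_h(y(S))\le mw\le N+m.$$
So the error at $y(S)$ is at most $3\eta(N+m)+(2\Lambda+1)Tm$.

An offer of the kind in the lemma lies between two offers of whole batches that differ by at most $nw\le\eta N+n$ inputs. The number of rejected members of $B_h$ is monotone in the offer, by substitutability. The function $R_h$ is monotone and changes by at most $nw$ between the two. The total error is therefore at most $4\eta N$ plus a polynomial in $n/\eta$. This is at most $5\eta N$ once $N$ exceeds a polynomial in $n/\eta$. □

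### B.5 Proof of Theorem 3

Regularity was noted in Section 5.2. For the impossibility, we first record a property of any M$^\natural$-concave payoff $f$. Write $v(Y)=f(Ch_f(Y))$ and
$$\mathrm{gap}(Y,Y')=v(Y)+v(Y')-v(Y\cup Y')-v(Y\cap Y').$$
Using new symbols $o_1,o_2,\dots$, define
$$\mathrm{out}(Y)=R_f(Y)\cup\{o_1,\dots,o_{|Ch_f(Y)|}\}.$$
This map is monotone, and $|\mathrm{out}(Y)|=|Y|$. Call $Y,Y'$ **separated** if $\mathrm{out}(Y)\cap\mathrm{out}(Y')=\mathrm{out}(Y\cap Y')$. By counting, this is equivalent to $\mathrm{out}(Y)\cup\mathrm{out}(Y')=\mathrm{out}(Y\cup Y')$.

**Lemma 4.** *(i) $\mathrm{gap}(Y,Y')\ge0$, and equality implies $R_f(Y)\cap R_f(Y')=R_f(Y\cap Y')$. (ii) Separated sets have gap zero.*

*Proof.* (i) Apply Property 2 with $P=Ch_f(Y\cup Y')$, $Q=Ch_f(Y\cap Y')$ and $I=P\setminus Y'$. The two resulting sets lie in $Y'$ and $Y$, so the gap is nonnegative. If it is zero, these sets are $Ch_f(Y')$ and $Ch_f(Y)$. Their union contains $Q$, so a contract rejected from both $Y$ and $Y'$ is rejected from $Y\cap Y'$. The reverse inclusion is substitutability.

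(ii) By telescoping, the gap is a sum of terms $\mathrm{gap}(W+i,W+j)$. Here $Y\cap Y'\subseteq W\subseteq Y\cup Y'$, $i\in Y\setminus W$ and $j\in Y'\setminus W$. For every $U$ between $Y\cap Y'$ and $Y\cup Y'$, the sets $U\cap Y$ and $U\cap Y'$ are separated. Taking $U=W+i+j$ gives
$$\mathrm{out}(W+i+j)\subseteq\mathrm{out}(W+i)\cup\mathrm{out}(W+j).$$
Hence $\mathrm{out}(W+i)\ne\mathrm{out}(W+j)$.

Let $P=Ch_f(W+i)$ and $P'=Ch_f(W+j)$. If $i\notin P$, then $v(W+i)=v(W)$, and the term is at most zero. Otherwise, some $l\in(P'\setminus P)\cup\{\emptyset\}$ satisfies
$$f(P)+f(P')\le f(P-i+l)+f(P'+i-l).$$
If $l=j$, uniqueness of maximizers gives $P'=P-i+j$. This would make $\mathrm{out}(W+i)=\mathrm{out}(W+j)$. So $l\ne j$, and the right side is at most $v(W)+v(W+i+j)$. Thus every term is at most zero, and (i) completes the proof. □

Now suppose that an exact simulation of the path rule exists. We call $12,23,34$ *edges* and $13,14,24$ *non-edges*.

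*Step 1: balanced sets.* For $S\subseteq\{1,2,3,4\}$, let $O(S)$ consist of the first contracts of the placeholders and of the agents of $S+b$. Call $Y$ *balanced for $S$* if
$$Y=O(S)\cup\mathrm{next}(R_f(Y)).$$
By Tarski's theorem there are least and greatest balanced sets, and the least one increases with $S$.

The *exits* of $Y$ are the members of $\mathrm{out}(Y)$ that are symbols $o_r$ or last contracts on their lists. A set balanced for $S$ has exactly $|O(S)|$ exits. It contains the least balanced set, so by monotonicity all sets balanced for $S$ have the same set of exits, $E(S)$. This set increases with $S$, and $|E(S)|=|E(\emptyset)|+k|S|$.

Let $E_b$ consist of the last contracts of $b$'s $k$ agents. By exactness, $E_b\subseteq E(S)$ if $S$ contains an edge, and $E_b\cap E(S)=\emptyset$ otherwise.

If $Y$ and $Y'$ are balanced for $S$ and $S'$, then
$$Y\cap Y'=O(S\cap S')\cup\mathrm{next}(R_f(Y)\cap R_f(Y')),\tag{10}$$
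and likewise for unions. Counting in (10) shows that $Y,Y'$ are separated whenever $E(S)\cap E(S')=E(S\cap S')$. In that case $Y\cap Y'$ and $Y\cup Y'$ are balanced for $S\cap S'$ and $S\cup S'$.

This applies if $S\subseteq S'$. It also applies if $S=ci$ is an edge and $S'=cj$ is a non-edge, because $E(ci)\setminus E(c)=E_b$ is disjoint from $E(cj)$. We call such a pair $(ci,cj)$ *mixed*.

*Step 2: a consistent family.* For each vertex $c$, let $Y_c$ be the greatest set balanced for $\{c\}$. For $|S|\in\{2,3\}$, let $Y_S$ be the union of the least set balanced for $S$ and all $Y_c$ with $c\in S$. By Step 1, $Y_S$ is balanced for $S$. It also increases with $S$.

For a mixed pair, Step 1 and the extremal choices give
$$Y_{ci}\cap Y_{cj}=Y_c,\qquad Y_{ci}\cup Y_{cj}=Y_{cij}.$$
By Lemma 4(ii), both $\phi(S)=v(Y_S)$ and the vector-valued $\phi(S)=\chi_{Y_S}$ therefore satisfy
$$\phi(ci)+\phi(cj)=\phi(c)+\phi(cij)\quad\text{for every mixed pair}.\tag{11}$$

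*Step 3: solving (11).* Put $a_{ij}=\phi(i)+\phi(j)-\phi(ij)$. Each triple of vertices contains two mixed pairs. Comparing their equations for the triples $123$, $234$, $124$ and $134$ gives
$$a_{12}=a_{23}=a_{34}=:\alpha,\qquad a_{13}=a_{14}=a_{24}=:\alpha'.$$
Moreover, $\phi$ of a triple is the sum of $\phi$ over its vertices, minus $\alpha+\alpha'$.

Let $Q_1=134$, $Q_2=123$, $Q_3=234$ and $Q_4=124$. Writing $Q_c=\{c,i,j\}$, define
$$\Delta_c(\phi)=\phi(ci)+\phi(cj)-\phi(c)-\phi(Q_c).$$
Then $\Delta_2=\Delta_3=\alpha'-\alpha$ and $\Delta_1=\Delta_4=\alpha-\alpha'$. Let $c\mapsto c^+$ be the cycle $1\to2\to4\to3\to1$. For every $c$,
$$\Delta_{c^+}=-\Delta_c\qquad\text{and}\qquad c\in Q_{c^+}.$$

*Step 4: the contradiction.* Define the disjoint sets
$$L_c=(Y_{ci}\cap Y_{cj})\setminus Y_c,\qquad M_c=Y_{Q_c}\setminus(Y_{ci}\cup Y_{cj}).$$
For the indicator vectors, $\Delta_c=\chi_{L_c}-\chi_{M_c}$. Hence $L_c=M_{c^+}$. For the values,
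$$\Delta_c=\mathrm{gap}(Y_{ci},Y_{cj})+\bigl[v(Y_c\cup L_c)-v(Y_c)\bigr]-\bigl[v(Y_{Q_c})-v(Y_{Q_c}\setminus M_c)\bigr].$$

We have $Y_c\subseteq Y_{Q_{c^+}}\setminus L_c$, and $v$ is submodular by Lemma 4(i). So the first bracket for $c$ is at least the second bracket for $c^+$. Since $\sum_c\Delta_c=0$, the four gaps sum to at most zero. Each is therefore zero.

In particular, $\mathrm{gap}(Y_{12},Y_{23})=0$. By Lemma 4(i),
$$R_f(Y_{12}\cap Y_{23})=R_f(Y_{12})\cap R_f(Y_{23})\supseteq E_b.$$
By (10), $Y_{12}\cap Y_{23}$ is balanced for $\{2\}$. Thus $E_b\subseteq E(\{2\})$, although $\{2\}$ contains no edge. This is a contradiction. □
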